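# Exact Convergence Conditions for Halpern's Mean Method with a Concentrating Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the iteration $x_{k+1}=\beta_ku+(1-\beta_k)T\overline x_k$ in a real Hilbert space, where $\overline x_k$ is a mean of all previous iterates. We show that the concentrating and the H-concentrating averaging matrices are the same, and we characterize them by a renewal condition. For every such matrix and all $\beta_k\in[0,1]$, we prove the following. The iteration converges weakly to a fixed point, for every nonexpansive $T$ with a fixed point and all starting data, if and only if it does so for the rotations of the plane. If in addition $\sum\beta_k=\infty$, the convergence is strong and the limit is the fixed point nearest to $u$. For Halpern's mean subgradient extragradient method with a free anchor and $\beta_k\to0$, we give a necessary and sufficient condition for strong convergence to the nearest solution, valid for every averaging matrix.

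**Keywords:** averaging matrix; mean value iteration; Halpern's method; nonexpansive mapping; subgradient extragradient method

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$, and let $T:C\to C$ be nonexpansive with $\operatorname{Fix}T\neq\emptyset$. A rotation of the plane shows that the iterates $T^kx$ need not converge. Mann [1] proposed to apply $T$ to a mean of the whole history:
$$x_{k+1}=T\overline x_k,\qquad \overline x_k:=\sum_{j=1}^k\alpha_{k,j}x_j. \tag{1.1}$$
Halpern [2] proposed instead to mix in an anchor $u\in C$, taking $x_{k+1}=\beta_ku+(1-\beta_k)Tx_k$. He identified the necessary conditions
$$\beta_k\to0,\qquad \sum_{k=1}^\infty\beta_k=\infty. \tag{1.2}$$
These give strong convergence if the parameters vary regularly [3, 4], but not in general [5].

Method (1.1) is well understood when it reduces to the one-step Krasnosel'skiĭ–Mann recursion [6]. For methods with memory, Combettes and Pennanen [7] introduced *concentrating* matrices and proved weak convergence for relaxed firmly quasi-nonexpansive operators; see also [8]. Jaipranop and Saejung [9] studied the combined method
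$$x_{k+1}=\beta_ku+(1-\beta_k)T\overline x_k \tag{1.3}$$
and introduced *H-concentrating* matrices for it. Buakird, Nimana, Petrot and Promsinchai [10] then used such matrices with the subgradient extragradient step of [11, 12] to solve monotone variational inequalities.

Two questions remain. First, both classes of matrices are defined by the validity of a convergence lemma, and one would like to know which matrices they contain. Second, in [7, 8, 10] the operator itself reduces the squared distance to a solution by a multiple of a squared residual. For a merely nonexpansive mapping, convergence has to come from the means and the anchor, and one would like to know exactly when it does. Recent work on this question treats linear mappings [13, 14].

We answer both questions for the matrices used in [7, 9, 10].

1. A matrix is concentrating if and only if it is H-concentrating. This happens if and only if an associated Markov chain visits each large index with a limiting probability bounded away from zero (Theorem 3.1).
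2. For any such matrix and any $\beta_k\in[0,1]$, method (1.3) converges weakly to a fixed point, for all nonexpansive mappings and all starting data, if and only if it does so for plane rotations. If $\sum\beta_k=\infty$, this amounts to the convergence of one sequence of polynomials on the unit circle, and the iterates then converge strongly (Theorem 4.8).
3. With a free anchor, the method of [10] converges to the nearest solution for all problems and all parameters satisfying (1.2) exactly when the matrix is H-concentrating (Theorem 5.1).

The second result is the main one. It requires no compactness, no averagedness and no bound on the memory. Its difficulty is that every mean displaces the iterate from the orbit it was following. The usual estimate controls only the *squares* of these displacements, so the iterates need not stay near any orbit. Lemma 4.3 controls the displacements themselves wherever the orbit is not almost recurrent.

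Some tools are borrowed. Markov chains on the indices were used for Mann iterations in [15, 16]. Averaging weights that are bounded below play a similar role in consensus theory [17]. The isometric behaviour of a nonexpansive mapping on limit sets goes back to [18, 19].

## 2. Preliminaries

We use the following facts from [20].

- If $D$ is nonempty, closed and convex, then $\langle u-P_Du,z-P_Du\rangle\le0$ for all $z\in D$.
- (Opial) If $\|x_k-q\|$ converges for every $q\in D$ and all weak cluster points of $\{x_k\}$ lie in $D$, then $\{x_k\}$ converges weakly to a point of $D$.
- (Mean ergodic theorem) The Cesàro means of the powers of a linear isometry $U$ converge pointwise to $P_{\operatorname{Fix}U}$.

We denote the unit circle in $\mathbb C$ by $\mathbb T$. For a nonnegative sequence $e$ and a set $S$ of indices, we write $e(S):=\sum_{j\in S}e_j$.

**Lemma 2.1.** Let $U$ be a linear isometry of a real Hilbert space and let $f\perp\operatorname{Fix}U$. Let $\pi_k$ be real polynomials with $|\pi_k|\le1$ on $\mathbb T$ and $\pi_k\to0$ pointwise on $\mathbb T\setminus\{1\}$. Then $\pi_k(U)f\to0$.

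*Proof.* By Herglotz's theorem, there is a finite measure $\mu$ on $\mathbb T$ with $\|\pi(U)f\|^2=\int|\pi|^2d\mu$ for all real polynomials $\pi$. The mean ergodic theorem gives $\mu(\{1\})=0$, and dominated convergence applies. ∎

A lower triangular matrix $[\alpha_{k,j}]_{k,j\ge1}$ is *averaging* if its entries are nonnegative, its rows sum to $1$ and its columns tend to $0$. It is convenient to shift the index. For a sequence $\{\phi_j\}_{j\ge0}$, put
$$p_{k,j}:=\alpha_{k,j+1},\qquad \widehat\phi_k:=\sum_{j=0}^{k-1}p_{k,j}\phi_j\qquad(k\ge1).$$
If $\phi_k$ converges, then $\widehat\phi_k$ has the same limit.

**Definition 2.2.** [7, 9] An averaging matrix is *concentrating* if every nonnegative sequence satisfying $\phi_k\le\widehat\phi_k+\eta_k$, with $\eta_k\ge0$ summable, converges. It is *H-concentrating* if every nonnegative sequence satisfying
$$\phi_k\le(1-\beta_k)\widehat\phi_k+\beta_kt_k+\eta_k$$
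tends to $0$ whenever $\beta_k\in[0,1]$, $\sum\beta_k=\infty$, $\limsup t_k\le0$ and $\eta_k\ge0$ is summable.

Let $X_0,X_1,\dots$ be the Markov chain that moves from $k\ge1$ to $j<k$ with probability $p_{k,j}$ and stops at $0$. It visits each state at most once. We write $\mathbb P_k$ and $\mathbb E_k$ when $X_0=k$, and we let $h_{k,j}$ be the $\mathbb P_k$-probability of visiting $j$, so that $h_{k,k}=1$. Telescoping along the chain gives
$$\phi_k=\phi_0+\sum_{j=1}^kh_{k,j}(\phi_j-\widehat\phi_j). \tag{2.1}$$

## 3. Concentrating Matrices

**Theorem 3.1.** For an averaging matrix, the following are equivalent.

(i) It is concentrating.

(ii) It is H-concentrating.

(iii) For every infinite set $S$ of positive integers, $\mathbb P_k(X\text{ avoids }S)\to0$.

(iv) The limits $g_j:=\lim_kh_{k,j}$ exist, and $\liminf_jg_j>0$.

*Proof.* Put $\phi^S_k:=\mathbb P_k(X\text{ avoids }S)$. Then $\phi^S_k=(1-1_S(k))\widehat{\phi^S}_k$, and $\phi^S$ vanishes on $S$. Hence each of (i) and (ii) implies (iii).

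(iii)⇒(i). A sequence $\phi$ as in the definition is bounded, by (2.1). Fix $\varepsilon>0$ and $m\geq1$, and let $S:=\{j\ge m:\phi_j<\liminf\phi+\varepsilon\}$. Stopping the chain when it enters $S\cup[0,m)$ gives
$$\phi_k\le\liminf\phi+\varepsilon+\phi^S_k\sup\phi+\sum_{j\ge m}\eta_j .$$
Letting $k\to\infty$, then $m\to\infty$ and $\varepsilon\to0$, shows that $\phi$ converges.

(iii)⇒(iv). The sequence $k\mapsto h_{k,j}$ satisfies the inequality of the definition with $\eta=1_{\{j\}}$, so it converges by (i). Suppose that $\liminf g_j=0$. Choose $j_1<k_1<j_2<k_2<\cdots$ with $g_{j_l}<2^{-l-1}$ and $h_{k_n,j_l}<2^{-l-1}$ for $l\le n$. The chain started at $k_n$ avoids $\{j_1,j_2,\dots\}$ with probability at least $1/2$, contrary to (iii).

(iv)⇒(iii). Let $g_j\ge\gamma>0$ for large $j$. For a finite set $S'$, (2.1) shows that $\phi^{S'}_k$ has a limit $c_{S'}$. If $j>\max S'$, then $\phi_k^{S'\cup\{j\}}=\phi_k^{S'}-h_{k,j}\phi^{S'}_j$. Hence $c_{S'\cup\{j\}}\le(1-\gamma/2)c_{S'}$ for all large $j$. Thus an infinite set $S$ has finite subsets $S'$ with $c_{S'}$ arbitrarily small.

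(i) and (iv)⇒(ii). Let $\phi$ be as in the definition of an H-concentrating matrix. Given $\varepsilon>0$, choose $m$ with $t_k\le\varepsilon$ for $k>m$ and $\sum_{k>m}\eta_k\le\varepsilon$. Put $\rho_k:=1$ for $k\le m$ and $\rho_k:=(1-\beta_k)\widehat\rho_k$ for $k>m$.

The sequence $\rho$ converges by (i). Moreover, $\sum_{j>m}g_j\beta_j\widehat\rho_j\le1$ by (2.1) and Fatou's lemma, so its limit is $0$. By induction,
$$\phi_k\le\varepsilon+\sum_{j=m+1}^k\eta_j+\rho_k\max_{j\le m}\phi_j .$$
Hence $\limsup\phi_k\le2\varepsilon$. ∎

Until the end of Section 4 the matrix is concentrating, and we fix $\gamma\in(0,1]$ and $k_0\geq1$ with $g_j\ge\gamma$ for $j\ge k_0$. For a finite set $W\subset[k_0,\infty)$ of indices, put
$$\operatorname{out}(W):=\sum_{j\in W}\sum_{i\notin W}p_{j,i}.$$
A *segment* of $W$ is its intersection with an interval. Given $e\geq0$ and $\varepsilon>0$, a greedy choice splits $W$ into at most $1+2e(W)/\varepsilon$ segments $J$, each of which is a singleton or satisfies $e(J)\le\varepsilon$.

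**Lemma 3.2.** Let $W\subset[k_0,\infty)$ be finite and nonempty.

(i) For every bounded real sequence $\phi$,
$$\Big|\sum_{j\in W}g_j(\phi_j-\widehat\phi_j)\Big|\le(\sup\phi-\inf\phi)\operatorname{out}(W).$$

(ii) For $a\ge k_0$, we have $\sum_{j\ge a}\sum_{i<a}p_{j,i}\le1/\gamma$. In particular, the columns of the matrix are summable, and $\operatorname{out}(J)\le\operatorname{out}(W)+1/\gamma$ for every segment $J$ of $W$.

(iii) If $c_i\ge0$, then some $j\in W$ satisfies $\sum_{i\in W}c_ih_{j,i}\ge\gamma c(W)/2$.

*Proof.* (i) With $h_{k,j}$ in place of $g_j$, the sum is the expectation of $\sum_{n:X_n\in W}(\phi_{X_n}-\phi_{X_{n+1}})$. This telescopes along each maximal run of the chain in $W$. The expected number of runs is at most $\operatorname{out}(W)$. Now let $k\to\infty$.

(ii) The chain enters $[0,a)$ only once, so $\sum_{j\ge a}h_{k,j}\sum_{i<a}p_{j,i}\le1$. Apply Fatou's lemma.

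(iii) Let $Z$ be the sum of $c_i$ over the visited states $i\in W$. The Markov property gives
$$(\mathbb E_kZ)^2\le\mathbb E_kZ^2\le2\,\mathbb E_kZ\,\max_{j\in W}\sum_{i\in W}c_ih_{j,i}.$$
Finally, $\lim_k\mathbb E_kZ\ge\gamma c(W)$. ∎

## 4. A Mean Method for Nonexpansive Mappings

> **Algorithm 1: Halpern's mean method**
>
> **Initialization:** Choose an averaging matrix, parameters $\beta_k\in[0,1]$, an anchor $u\in C$, an integer $m\ge1$ and starting points $x_1,\dots,x_m\in C$. Set $k=m$.
>
> **Step 1:** Form $\overline x_k:=\sum_{j=1}^k\alpha_{k,j}x_j$.
>
> **Step 2:** Put $x_{k+1}:=\beta_ku+(1-\beta_k)T\overline x_k$. Increase $k$ by one and return to Step 1.

**Remark 4.1.** We call $u,m,x_1,\dots,x_m$ the *starting data*. The choice $\beta_k\equiv0$ gives (1.1), and the identity matrix gives Halpern's iteration. For $Tz=\zeta z$ on $\mathbb C$, with $m=1$ and $u=x_1=1$, we have $x_{k+1}=\pi_k(\zeta)$, where
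$$\pi_0:=1,\qquad\pi_k(\zeta):=\beta_k+(1-\beta_k)\,\zeta\,\widehat\pi_k(\zeta). \tag{4.1}$$

The lemmas below are proved under the following conditions.

**Assumption 4.2.** The matrix is concentrating and $k_0\ge m$. The mapping $T:C\to C$ is nonexpansive, $\operatorname{Fix}T\ne\emptyset$, and $\operatorname{diam}C\le1$.

The bound on the diameter is no restriction. We may intersect $C$ with a ball around $P_{\operatorname{Fix}T}u$ that contains the starting data, and then rescale.

Put $y_k:=x_{k+1}$, so that $\widehat y_k=\overline x_k$ and $\|y_k-T\widehat y_k\|\le\beta_k$ for $k\ge k_0$. For $q\in\operatorname{Fix}T$, define
$$v_k:=\sum_jp_{k,j}\|y_j-\widehat y_k\|^2,\qquad d_k:=\|\widehat y_k-q\|^2-\|T\widehat y_k-q\|^2,\qquad \varphi_k:=\|y_k-q\|^2 .$$
Since $\widehat\varphi_k=\|\widehat y_k-q\|^2+v_k$ and $\varphi_k\le\beta_k+\|T\widehat y_k-q\|^2$, we have
$$v_k+d_k\le\widehat\varphi_k-\varphi_k+\beta_k\qquad(k\ge k_0). \tag{4.2}$$
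By Lemma 3.2(i), every finite $W\subset[k_0,\infty)$ therefore satisfies
$$\gamma\,(v(W)+d(W))\le\operatorname{out}(W)+\beta(W). \tag{4.3}$$

We measure displacement and recurrence by
$$c_k:=\beta_k+\sum_jp_{k,j}\|y_j-\widehat y_k\|,\qquad r(x):=\inf_{n\ge1}\|T^nx-x\|.$$
The function $r$ is $2$-Lipschitz and $r(Tx)\le r(x)$. Along the chain, put
$$\Delta_n:=\beta_{X_n}+\|y_{X_{n+1}}-\widehat y_{X_n}\|,\qquad L_n:=\Delta_0+\dots+\Delta_{n-1}.$$
As long as $X_n\ge k_0$, the conditional mean of $\Delta_n$ is $c_{X_n}$, and $\|y_{X_n}-Ty_{X_{n+1}}\|\le\Delta_n$. Consequently,
$$\|y_{X_0}-T^ny_{X_n}\|\le L_n,\qquad r(y_{X_n})\ge r(y_{X_0})-2L_n . \tag{4.4}$$

Fix a finite set $W\subset[k_0,\infty)$, and put $w_j:=v_j+\beta_j+\sum_{i\notin W}p_{j,i}$. Let $J$ be a segment of $W$, let $j\in J$ and let $\ell>0$. Start the chain at $j$, and let $\sigma$ be the first $n$ with $X_n\notin J$ or $L_n>\ell$.

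If $i\in J$ is visited, but not before $\sigma$, then $X_\sigma\notin W$ or $L_\sigma>\ell$. The first event has probability at most $w(J)$. The second is estimated by (4.4) and Markov's inequality. Thus the probability $\tilde h_i$ of visiting $i\in J$ before $\sigma$ satisfies
$$\tilde h_i\ge h_{j,i}-w(J)-\frac1\ell\,c\big(\{l\in J:r(y_l)\ge r(y_j)-2\ell\}\big). \tag{4.5}$$

The next lemma is the key estimate.

**Lemma 4.3.** Put $B:=64/\gamma^2$ and $A:=128B/\gamma$. If $s>0$, and $J$ is a segment of $W$ with $w(J)\le s^2\le\gamma/8$, then
$$c\big(\{j\in J:r(y_j)>As\}\big)\le Bs .$$

*Proof.* We use induction on the cardinality of $J$, for all $s$ simultaneously. The empty case is trivial.

Removing a suitable point $i$ splits $J$ into two segments, each of $w$-weight at most $s^2/2$. Since $c_i\le\beta_i+\sqrt{v_i}\le2s$, the induction hypothesis gives
$$c\big(\{j\in J:r(y_j)>As/\sqrt2\}\big)\le\sqrt2Bs+2s\le2Bs. \tag{4.6}$$
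Let $S:=\{j\in J:r(y_j)>As\}$, which we may assume to be nonempty. By Lemma 3.2(iii), choose $j\in S$ with $\sum_{i\in S}c_ih_{j,i}\ge\gamma c(S)/2$, and take $\ell:=As/8$. As $3/4>1/\sqrt2$, (4.5) and (4.6) give
$$\tilde h_i\ge h_{j,i}-\gamma/8-16B/A=h_{j,i}-\gamma/4.$$
Hence $\sum_{i\in S}c_i\tilde h_i\ge\gamma c(S)/4$. The Cauchy–Schwarz inequality then yields
$$\sum_{i\in S}c_i\tilde h_i^2\ge\gamma^2c(S)/16. \tag{4.7}$$

Next, each state $i$ has at most one possible time of arrival before $\sigma$. Indeed, suppose that $n<n'$ were both possible. By (4.4), both $T^ny_i$ and $T^{n'}y_i$ would be within $\ell$ of $y_j$. Then $\|T^{n'-n}y_j-y_j\|\le2\ell$, contradicting $r(y_j)>As$. Therefore, for an independent copy $(X',\sigma')$,
$$\mathbb E\sum_{n<\sigma\wedge\sigma'}c_{X_n}1_{\{X_n=X'_n\}}=\sum_{i\in J}c_i\tilde h_i^2. \tag{4.8}$$

To bound this expectation, let $\Phi(x):=\|x\|-\sqrt{\|x\|^2+s^2}\in[-s,0]$. This is an increasing $1$-Lipschitz function of $\|x\|$. Let the two chains make one step from $i,i'\in J$ to $I,I'$, and put $D:=y_I-y_{I'}$. Then $\mathbb ED=\widehat y_i-\widehat y_{i'}$, and Jensen's inequality gives
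$$\mathbb E\|D\|\ge\|\mathbb ED\|+(c_i-\beta_i)1_{\{i=i'\}},$$
$$\mathbb E\sqrt{\|D\|^2+s^2}\le\sqrt{\|\mathbb ED\|^2+s^2}+\frac{v_i+v_{i'}}{2s}.$$
Nonexpansiveness gives $\|y_i-y_{i'}\|\le\|\mathbb ED\|+\beta_i+\beta_{i'}$, and for $i=i'$ both norms vanish. In either case,
$$\mathbb E\Phi(D)-\Phi(y_i-y_{i'})\ge c_i1_{\{i=i'\}}-\frac{v_i+v_{i'}}{2s}-\beta_i-\beta_{i'}.$$
Sum this inequality along the two chains up to $\sigma\wedge\sigma'$. The left-hand sides telescope, and each chain visits each state at most once. So (4.8) is at most $s+v(J)/s+2\beta(J)\le4s$. By (4.7), $c(S)\le Bs$. ∎

It follows that a monotone quantity can drop noticeably at only a few iterates.

**Lemma 4.4.** For each $\eta\in(0,1)$ there is a constant $K$, depending only on $\eta$ and $\gamma$, with the following property. If $\Theta:C\to\mathbb R$ is $1$-Lipschitz and $\Theta\circ T\le\Theta$, then every finite $W\subset[k_0,\infty)$ satisfies
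$$\#\{j\in W:\Theta(y_j)-\Theta(Ty_j)>\eta\}\le K\big(1+\beta(W)+\operatorname{out}(W)\big).$$

*Proof.* Put $\theta:=\Theta-\Theta\circ T$ and $s:=\eta/(2A)$. Since $\theta(x)\le\Theta(x)-\Theta(T^nx)$ for all $n\ge1$, we have $\theta\le r$. By (4.3) and the splitting described before Lemma 3.2, it suffices to bound the size of
$$S:=\{j\in J:\theta(y_j)>\eta\}$$
for a segment $J$ with $w(J)\le s^2$.

If $S$ is nonempty, choose $j\in S$ with $\sum_{i\in S}h_{j,i}\ge\gamma\,\#S/2$, and take $\ell:=\eta/4$. Then $r(y_j)-2\ell>As$. By (4.5) and Lemma 4.3,
$$\tilde h_i\ge h_{j,i}-s^2-Bs/\ell\ge h_{j,i}-\gamma/4.$$
So the expected number of visits to $S$ before $\sigma$ is at least $\gamma\,\#S/4$.

On the other hand,
$$\theta(y_{X_{n+1}})\le\Theta(y_{X_{n+1}})-\Theta(y_{X_n})+\Delta_n .$$
Hence $\sum_{1\le n<\sigma}\theta(y_{X_n})\le1+\ell$ on every path, and there are at most $3/\eta$ such visits. Thus $\#S\le12/(\gamma\eta)$. ∎

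We now extract a linear isometry from the nonlinear mapping.

**Lemma 4.5.** Let $\mu_n$ be finitely supported probability measures on $C$ whose barycenters converge weakly to $z$. Suppose that $\int(\Theta-\Theta\circ T)\,d\mu_n\to0$ for every Lipschitz function $\Theta$ with $\Theta\circ T\le\Theta$. Then there exist

- a point $q\in\operatorname{Fix}T$,
- a linear isometry $U$ of a real Hilbert space $\mathcal K$ and a vector $f\perp\operatorname{Fix}U$ with $\|f\|\le1$,
- a linear map $V:\mathcal K\to\mathcal H$ with $\|V\|\le1$ and $Vf=z-q$,

such that, for all $x\in C$ and $i\ge0$,
$$\langle x-q,VU^if\rangle\le\langle Tx-q,VU^{i+1}f\rangle+\tfrac12\big(\|x-q\|^2-\|Tx-q\|^2\big). \tag{4.9}$$

*Proof.* Translate so that $0\in\operatorname{Fix}T$. After passing to a subsequence, the weak limits $z_i:=\lim_n\int T^ix\,d\mu_n\in C$ and the limits $\Gamma(i,l):=\lim_n\int\langle T^ix,T^lx\rangle\,d\mu_n$ exist for all $i,l\ge0$. The hypothesis, applied to $\|T^ix\|^2$ and $\|T^ix-T^lx\|^2$, gives $\Gamma(i+1,l+1)=\Gamma(i,l)$.

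Let $\mathcal K$ be generated by vectors $e_i$ with Gram matrix $\Gamma$. Then $Ue_i:=e_{i+1}$ defines a linear isometry. By Jensen's inequality and the weak lower semicontinuity of the norm, $Ve_i:=z_i$ defines a linear map of norm at most one. Put
$$\overline e:=P_{\operatorname{Fix}U}e_0,\qquad f:=e_0-\overline e,\qquad q:=V\overline e.$$
The point $q$ is the limit of the Cesàro means of the $z_i$, so it lies in $C$.

Let $p\in\operatorname{Fix}T$ and $x\in C$. Expand the inequality $\|Tx-T^{i+1}x'\|^2\le\|x-T^ix'\|^2$ around $p$ and integrate in $x'$. Using the hypothesis for $\|T^ix'-p\|^2$, we obtain
$$\|Tx-p\|^2-2\langle Tx-p,z_{i+1}-p\rangle\le\|x-p\|^2-2\langle x-p,z_i-p\rangle .$$
Taking $p=0$ and averaging over $i$ gives $\|Tx-q\|\le\|x-q\|$ for all $x\in C$. The choice $x=q$ shows that $Tq=q$. We may therefore take $p=q$. Since $z_i-q=VU^if$, this gives (4.9). ∎

Inequality (4.9) lets us compare the iterates for $T$ with iterates for $U$.

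**Lemma 4.6.** Let $q,U,V,f$ be as in Lemma 4.5, translate so that $q=0$, and define $d_k$ with this $q$. For a sequence $\{\psi_j\}$ in $\mathcal K$, put
$$Q_j:=\langle y_j,V\psi_j\rangle,\qquad\omega_k:=\sum_jp_{k,j}\|\psi_j-\widehat\psi_k\|^2.$$
Let $k\ge k_0$. Suppose that $\psi_k=\beta_kf'+(1-\beta_k)U\widehat\psi_k$ for some $f'\in\mathcal K$. Suppose also that $\widehat\psi_k$ is a nonnegative combination of the vectors $U^if$ with total weight at most $\Lambda$. Then
$$\beta_k\langle y_k,Vf'\rangle\le Q_k-\widehat Q_k+2\beta_k\|\widehat\psi_k\|+\tfrac12\Lambda d_k+\sqrt{v_k\omega_k}. \tag{4.10}$$

*Proof.* We have $\|(1-\beta_k)y_k-T\widehat y_k\|\le2\beta_k$, so
$$Q_k\ge\beta_k\langle y_k,Vf'\rangle+\langle T\widehat y_k,VU\widehat\psi_k\rangle-2\beta_k\|\widehat\psi_k\|.$$
By (4.9), $\langle T\widehat y_k,VU\widehat\psi_k\rangle\ge\langle\widehat y_k,V\widehat\psi_k\rangle-\Lambda d_k/2$. Finally,
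$$\widehat Q_k-\langle\widehat y_k,V\widehat\psi_k\rangle=\sum_jp_{k,j}\langle y_j-\widehat y_k,V(\psi_j-\widehat\psi_k)\rangle\le\sqrt{v_k\omega_k}.$$
Combining the three estimates gives (4.10). ∎

**Lemma 4.7.** Suppose that $\pi_k\to0$ pointwise on $\mathbb T\setminus\{1\}$. Then $\beta_k\to0$. Moreover, let $W_n\subset[k_0,\infty)$ be finite sets such that, for some $M$,
$$\min W_n\to\infty,\qquad\beta(W_n)\ge1/M,\qquad\beta(W_n)+\operatorname{out}(W_n)\le M.$$
Then every weak cluster point of the means
$$\sum_{j\in W_n}g_j\beta_jy_j\Big/\sum_{j\in W_n}g_j\beta_j$$
is a fixed point of $T$.

*Proof.* Since $\pi_k(-1)$ and $\widehat\pi_k(-1)$ tend to $0$, (4.1) gives $\beta_k\to0$.

Pass to a subsequence along which the means converge weakly to $z$. They are barycenters of measures $\mu_n$ in which the largest weight of an index tends to zero. By Lemma 4.4, these measures satisfy the hypothesis of Lemma 4.5. Take $q,U,V,f$ from that lemma and translate so that $q=0$. We must show that $z=Vf$ is zero.

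Fix $\varepsilon>0$. By (4.3), $W_n$ splits into a number of segments that is bounded in $n$, each being a singleton or satisfying $d(J)\le\varepsilon$. For a segment $J$ of the second kind, define
$$\psi_k:=\beta_kf+(1-\beta_k)U\widehat\psi_k\quad(k\in J),\qquad\psi_k:=0\quad(k\notin J).$$
By induction, each $\psi_k$ is a nonnegative combination of the $U^if$ with total weight at most $\beta(J\cap[0,k])$.

The vectors $\pi_k(U)f$ satisfy the same recursion on $J$. Hence
$$\|\psi_k-\pi_k(U)f\|\le\mathbb E_k\|\pi_Y(U)f\|\qquad(k\in J),$$
where $Y$ is the first state of the chain outside $J$. For fixed $l$ and large $n$,
$$\mathbb P_k(Y\le l)\le\sum_{j\ge\min W_n}\sum_{i\le l}p_{j,i},$$
and the right-hand side tends to zero by Lemma 3.2(ii). Together with Lemma 2.1, this shows that $\|\psi_k\|\le\varepsilon_n$ for all $k$ and $J$, where $\varepsilon_n\to0$.

Put $\phi_k:=\|\psi_k\|^2$. For $k\in J$ we have $\|\psi_k\|\le\beta_k+\|\widehat\psi_k\|$, and therefore
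$$\omega_k=\widehat\phi_k-\|\widehat\psi_k\|^2\le\widehat\phi_k-\phi_k+2\varepsilon_n\beta_k.$$
Lemma 3.2(i) now gives
$$\sum_{k\in J}g_k\omega_k\le\varepsilon_n^2\operatorname{out}(J)+2\varepsilon_n\beta(J),\qquad\sum_{k\in J}g_k(Q_k-\widehat Q_k)\le2\varepsilon_n\operatorname{out}(J).$$
The numbers $\operatorname{out}(J)$, $\beta(J)$ and $v(J)$ are bounded. Multiply (4.10), with $f'=f$ and $\Lambda=\beta(J)$, by $g_k$ and sum over $J$. The Cauchy–Schwarz inequality yields
$$\sum_{k\in J}g_k\beta_k\langle y_k,z\rangle\le\tfrac12\varepsilon\beta(J)+o(1).$$
Each singleton contributes $o(1)$. Adding the segments, we get
$$\limsup_n\sum_{k\in W_n}g_k\beta_k\langle y_k,z\rangle\le\varepsilon M/2.$$
The left-hand side is at least $\gamma\|z\|^2/M$. Since $\varepsilon$ is arbitrary, $z=0$. ∎

We can now prove the main result.

**Theorem 4.8.** Let the averaging matrix be concentrating, or equivalently H-concentrating, and let $\beta_k\in[0,1]$. The following are equivalent.

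(a) For every nonempty closed convex subset $C$ of a real Hilbert space, every nonexpansive $T:C\to C$ with a fixed point, and all starting data, Algorithm 1 converges weakly to a fixed point of $T$.

(b) For every rotation $Tz=\zeta z$ of $\mathbb C$ with $\zeta\in\mathbb T\setminus\{1\}$, and all starting data, Algorithm 1 converges to $0$.

If $\sum\beta_k=\infty$, these are also equivalent to

(c) $\pi_k(\zeta)\to0$ for every $\zeta\in\mathbb T\setminus\{1\}$,

and they imply that the sequence in (a) converges strongly to $P_{\operatorname{Fix}T}u$.

*Proof.* Clearly (a) implies (b), and (b) implies (c). For the remaining implications we may adopt Assumption 4.2.

**Case 1:** $\sum\beta_k<\infty$ and (b) holds.

By (4.2) and the concentrating property, $\|y_k-q\|$ converges for each $q\in\operatorname{Fix}T$. By Opial's lemma, it remains to show that a weak subsequential limit $z$ of $\{y_k\}$ is fixed.

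Apply (4.3) and Lemma 4.4 to the sets $W=[k_0,n]$, for which $\operatorname{out}(W)\le1/\gamma$. We find that $\sum(v_k+d_k)<\infty$ for each $q\in\operatorname{Fix}T$. We also find that the point masses along the subsequence satisfy the hypothesis of Lemma 4.5. Take $q,U,V,f$ from that lemma and translate so that $q=0$ and $z=Vf$.

Fix $j\ge k_0$. Put $\psi_k:=0$ for $k<j$, $\psi_j:=f$, and $\psi_k:=(1-\beta_k)U\widehat\psi_k$ for $k>j$. This is Algorithm 1 for $U$, with anchor $0$ and starting points $0,\dots,0,f$. Hence (b) and Lemma 2.1 give $\psi_k\to0$, and so $Q_k\to0$.

Since $\|\psi_i\|\le\|\widehat\psi_i\|$ for $i>j$, identity (2.1) applied to $\|\psi\|^2$ gives $\sum_{i>j}h_{k,i}\omega_i\le1$. Apply (2.1) to $Q$, and use (4.10) with $f'=0$ and $\Lambda=1$. We obtain
$$Q_k\ge h_{k,j}\langle y_j,z\rangle-\sum_{i>j}\big(2\beta_i+\tfrac12d_i\big)-\Big(\sum_{i>j}v_i\Big)^{1/2}.$$
Let $k\to\infty$ and then $j\to\infty$. Since $g_j\ge\gamma$, it follows that $\limsup_j\langle y_j,z\rangle\le0$. Hence $z=0\in\operatorname{Fix}T$.

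**Case 2:** $\sum\beta_k=\infty$ and (c) holds.

Put $q:=P_{\operatorname{Fix}T}u$ and $\varphi_k:=\|y_k-q\|^2$. The inequality $\|a+b\|^2\le\|a\|^2+2\langle b,a+b\rangle$ gives
$$\varphi_k\le(1-\beta_k)\widehat\varphi_k+2\beta_k\langle u-q,y_k-q\rangle\qquad(k\ge k_0). \tag{4.11}$$
Suppose that $\limsup\varphi_k>0$. We shall find sets $W_n$ on which $\varphi$ stays away from zero and to which Lemma 4.7 applies.

Let $\nu_k$ be the limit, as $l\to\infty$, of the law under $\mathbb P_l$ of the first state in $[0,k]$. This limit exists by the concentrating property. Moreover, $\nu_k(k)=g_k$, and $\nu_{k-1}$ is obtained from $\nu_k$ by moving the mass at $k$ one step along the chain. Define the convex functions
$$G_k(\lambda):=\sum_i\nu_k(i)(\varphi_i-\lambda)_+,\qquad G(\lambda):=\limsup_kG_k(\lambda).$$
Choose $\lambda\in(0,\limsup\varphi_k)$ at which $G$ is differentiable, and put $\Omega:=\{k\ge k_0:\varphi_k>\lambda\}$. With $\chi_k:=(\varphi_k-\lambda)_+$, we have
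$$G_k(\lambda)-G_{k-1}(\lambda)=g_k(\chi_k-\widehat\chi_k).$$
For $k\geq k_0$ outside $\Omega$ this is nonpositive. For $k\in\Omega$, (4.2) gives
$$\chi_k-\widehat\chi_k=\varphi_k-\widehat\varphi_k-\sum_ip_{k,i}(\lambda-\varphi_i)_+\le\beta_k-\sum_ip_{k,i}(\lambda-\varphi_i)_+. \tag{4.12}$$
If $\beta(\Omega)$ were finite, $\chi_k$ would converge by the concentrating property, and its limit would be positive. Then $\Omega$ would contain all large indices, contradicting $\sum\beta_k=\infty$. Thus $\beta(\Omega)=\infty$.

By differentiability, choose $\delta>0$ with
$$G(\lambda+2\delta)+G(\lambda-2\delta)-2G(\lambda)<\gamma\delta/2,$$
and put $\varepsilon:=\gamma\delta/16$. Choose $b_n\to\infty$ with $G_{b_n}(\lambda)\to G(\lambda)$. Since $\beta_k\to0$ and $\beta(\Omega)=\infty$, there are $a_n\to\infty$ such that $W_n:=\Omega\cap(a_n,b_n]$ satisfies $\varepsilon\le\beta(W_n)\le2\varepsilon$ for large $n$.

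For $k\in(a_n,b_n]$, (4.12) gives $G_k(\lambda)\ge G_{b_n}(\lambda)-2\varepsilon$. Hence, for large $n$,
$$\gamma\big(2\delta-|\varphi_k-\lambda|\big)\le G_k(\lambda+2\delta)+G_k(\lambda-2\delta)-2G_k(\lambda)<\gamma\delta .$$
The first inequality holds because the middle expression equals $\sum_i\nu_k(i)(2\delta-|\varphi_i-\lambda|)_+$. It follows that $|\varphi_k-\lambda|>\delta$ throughout $(a_n,b_n]$.

Summing (4.12) over $W_n$ with the weights $g_k$ now gives
$$\gamma\delta\sum_{k\in W_n}\ \sum_{i\in(a_n,b_n]\setminus W_n}p_{k,i}\le2\varepsilon+G_{a_n}(\lambda)-G_{b_n}(\lambda)\le2\varepsilon+1 .$$
By this and Lemma 3.2(ii), $\operatorname{out}(W_n)$ is bounded. Lemma 4.7 and the characterization of the projection then yield
$$\limsup_n\sum_{k\in W_n}g_k\beta_k\langle u-q,y_k-q\rangle\le0.$$
On $W_n$ we have $\widehat\varphi_k\ge\lambda-\beta_k$, by (4.2). So (4.11) and the equality in (4.12) give
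$$\limsup_n\big(G_{b_n}(\lambda)-G_{a_n}(\lambda)\big)\le\limsup_n\sum_{k\in W_n}g_k\beta_k\big(2\langle u-q,y_k-q\rangle-\widehat\varphi_k\big)\le-\gamma\varepsilon\lambda .$$
This is impossible, since $G_{b_n}(\lambda)\to G(\lambda)\ge\limsup_nG_{a_n}(\lambda)$. Hence $y_k\to q$. ∎

The following examples show how the criterion is used.

**Example 4.9.** Let $\overline x_k=\sum_{i\ge1}a_ix_{\max\{k+1-i,1\}}$, where $a$ is a probability distribution with finite mean. Suppose that the differences of the points of its support have greatest common divisor one. Then Halpern's conditions (1.2) alone give strong convergence for every nonexpansive mapping with a fixed point.

Indeed, the renewal theorem [21] gives $g_j=1/\sum_iia_i$, so the matrix is concentrating. For $\zeta\in\mathbb T\setminus\{1\}$, the function $1-\zeta\sum_ia_is^i$ has no zero in the closed unit disc. By Wiener's lemma, its reciprocal has summable coefficients. Since (4.1) gives $\pi_k-\zeta\sum_{i\le k}a_i\pi_{k-i}\to0$, condition (c) follows.

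**Example 4.10.** Let $\ell_n$ be positive integers, and consider
$$z_{n+1}=\tfrac12\big(z_n+T^{\ell_n}z_n\big),$$
started at an arbitrary index. This iteration converges weakly to a fixed point of $T$, for every nonexpansive $T$ with a fixed point, if and only if
$$\sum_n|1-\zeta^{\ell_n}|^2=\infty\quad\text{for every }\zeta\in\mathbb T\setminus\{1\}.$$

To see this, list the points $z_1,Tz_1,\dots,T^{\ell_1}z_1,Tz_2,\dots$ as $x_1,x_2,\dots$. This is an instance of (1.1) in which
$$z_n=2^{1-n}x_1+\sum_{l<n}2^{l-n}T^{\ell_l}z_l$$
is one of the means. The chain visits each earlier block with probability $1/2$, so $g_j=1/2$. For a rotation, $|z_{n+1}|^2=(1-\frac14|1-\zeta^{\ell_n}|^2)|z_n|^2$. Hence (b) is equivalent to the divergence of the series.

## 5. The Mean Subgradient Extragradient Method

Let $F:\mathcal H\to\mathcal H$ be monotone and $L$-Lipschitz, and let $\tau\in(0,1/L)$. Suppose that
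$$VIP(F,C):=\{z\in C:\langle F(z),x-z\rangle\ge0\text{ for all }x\in C\}$$
is nonempty. For $u,x_1\in\mathcal H$, consider
$$\begin{cases}
z_k:=P_C(\overline x_k-\tau F(\overline x_k)),\\
T_k:=\{w\in\mathcal H:\langle\overline x_k-\tau F(\overline x_k)-z_k,w-z_k\rangle\le0\},\\
x_{k+1}:=\beta_ku+(1-\beta_k)P_{T_k}(\overline x_k-\tau F(z_k)).
\end{cases}\tag{5.1}$$
The method of [10] is the case $u=x_1$. In this section the averaging matrix is arbitrary.

**Theorem 5.1.** Let $\beta_k\in[0,1)$ with $\beta_k\to0$, and define $\rho_0:=1$ and $\rho_k:=(1-\beta_k)\widehat\rho_k$.

(i) Method (5.1) converges strongly to $P_{VIP(F,C)}u$, for all $F,C,\tau,u,x_1$ as above, if and only if $\rho_k\to0$.

(ii) This holds for every such sequence $\{\beta_k\}$ with $\sum\beta_k=\infty$ if and only if the matrix is H-concentrating.

*Proof.* (i) For $F=0$ and $C=\mathcal H$, we have $x_{k+1}-u=\rho_k(x_1-u)$. This proves necessity.

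Conversely, put $q:=P_{VIP(F,C)}u$, $w_k:=P_{T_k}(\overline x_k-\tau F(z_k))$ and $\varphi_k:=\|x_{k+1}-q\|^2$. The standard estimate for this step (see [10, (3.7)]) is
$$\|w_k-q\|^2\le\|\overline x_k-q\|^2-D_k,\qquad D_k:=(1-\tau L)\big(\|\overline x_k-z_k\|^2+\|w_k-z_k\|^2\big).$$
Hence the iterates are bounded. With $t_k:=2\langle u-q,x_{k+1}-q\rangle$, we also have
$$\varphi_k\le(1-\beta_k)(\widehat\varphi_k-D_k)+\beta_kt_k .$$

Fix $\varepsilon>0$. We claim that $\beta_kt_k-(1-\beta_k)D_k\le\beta_k\varepsilon$ for all large $k$. Otherwise, along a subsequence, $t_k>\varepsilon$ and $D_k\to0$, and $z_k$ and $x_{k+1}$ have a common weak limit $z\in C$. For $x\in C$, monotonicity and the definition of $z_k$ give
$$\tau\langle F(x),x-z_k\rangle\ge\big\langle\overline x_k-z_k+\tau F(z_k)-\tau F(\overline x_k),\,x-z_k\big\rangle\to0 .$$
Thus $\langle F(x),x-z\rangle\ge0$ for all $x\in C$. Replacing $x$ by $z+s(x-z)$ and letting $s\downarrow0$ shows that $z\in VIP(F,C)$. But then $\lim t_k=2\langle u-q,z-q\rangle\le0$ along the subsequence, a contradiction.

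Therefore $\varphi_k\le(1-\beta_k)\widehat\varphi_k+\beta_k\varepsilon$ for large $k$. Since every $\rho_k$ is positive, induction gives $\varphi_k\le\varepsilon+M\rho_k$ for some $M$. Hence $\varphi_k\to0$.

(ii) If the matrix is H-concentrating, then $\rho_k\to0$ by definition. If it is not, Theorem 3.1 provides an infinite set $S$ with $\mathbb P_k(X\text{ avoids }S)\not\to0$. Let $\beta_k$ equal $1/(n+1)$ at the $n$-th element of $S$ and vanish elsewhere. Then (1.2) holds, while $\rho_k\ge\mathbb P_k(X\text{ avoids }S)$. ∎

**Remark 5.2.** For the Cesàro matrix $\alpha_{k,j}=1/k$, we have $\widehat\rho_{k+1}=(1-\frac{\beta_k}{k+1})\widehat\rho_k$. The exact condition in (i) is then $\sum\beta_k/k=\infty$.

**Remark 5.3.** The proof of [10, Theorem 3.4] infers that a cluster point $z$ is a solution from $\langle F(q),z-q\rangle\le0$. That inequality holds for every $z$ when $F(q)=0$. The argument above avoids this step, and so it also establishes that theorem.

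## 6. Conclusions

The concentrating and H-concentrating matrices form a single class, described by the renewal condition of Theorem 3.1. Within this class, plane rotations decide whether the mean methods of Mann and Halpern converge for all nonexpansive mappings with a fixed point in Hilbert space. For the subgradient extragradient step with a free anchor and $\beta_k\to0$, one scalar recursion decides convergence for every averaging matrix.

The proof of Theorem 4.8 uses the lower bound on $g_j$ in an essential way. We do not know whether rotations still decide the strong convergence of (1.3) for a non-concentrating matrix with $\rho_k\to0$.
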